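\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\eop}{\hfill$\Box$}

\title{From Oracle to Plug-in Statistics: An Elementary Proof of the Spectral Limit Theorems for Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral tests for a stochastic block model with $n$ nodes and $K$ communities standardize the adjacency matrix by estimated edge probabilities. Hu, Chen and Zhu showed that the largest eigenvalue of this matrix has a Tracy--Widom limit when $K=o(n^{1/6})$ and no community is too large. Their proof, like the earlier ones, rests on eigenvector delocalization and on eigenvalue counts near the spectral edge.

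We give a short proof that needs neither. The only deep input is the Tracy--Widom law for the oracle matrix, which is standardized by the true probabilities. A matrix inequality reduces the effect of estimation to a single resolvent trace, and we bound the mean of that trace by block inversion and the Cauchy--Schwarz inequality. The same argument removes the upper bound on community sizes and allows $K=o(n^{2/9}\log^{-2/3}n)$, so the rate $n^{1/6}$ is not optimal. We also give a short proof of their central limit theorem for the cubic trace, in the full range $K=o(n^{1/2})$.
\end{abstract}

\section{Introduction}

The stochastic block model of Holland et al.\ \cite{Holland} describes a network whose nodes fall into $K$ communities, with edge probabilities determined by the communities of the endpoints. Goodness-of-fit tests are used both to check this model and to choose $K$. Many of them are computed from the spectrum of a standardized adjacency matrix, through its largest eigenvalue \cite{BS,Lei} or the trace of a polynomial \cite{HHB,WH}.

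When the true probabilities are used for the standardization, one obtains a Wigner-type matrix $W$, called the oracle matrix. Its largest eigenvalue has a Tracy--Widom limit \cite{EYY,LY,Lei}, and $\tr(W^3)$ is asymptotically normal \cite{WH}. A test has to use estimated probabilities. Following Hu, Chen and Zhu \cite{HCZ}, we speak of a simple perturbation when only the centering is estimated, and of a composite perturbation when the scale is estimated as well. Even for $K=1$ these perturbations have norm of order $n^{-1/2}$, far above the Tracy--Widom scale $n^{-2/3}$.

Bickel and Sarkar \cite{BS} overcame this difficulty for $K=1$. They expressed the perturbed eigenvalue through a quadratic form of the resolvent of $W$, which they estimated using isotropic delocalization of eigenvectors \cite{BEKYY} and local eigenvalue counts \cite{EYY}. With the same two inputs, Lei \cite{Lei} reached $K=O(n^{1/6-\tau})$. Hu, Chen and Zhu \cite[Theorem 4]{HCZ} inserted new norm bounds into Lei's argument and obtained $K=o(n^{1/6})$, provided that every community has $O(n/\log K)$ nodes. They also proved asymptotic normality of the cubic trace for $K=o(n^{1/2})$ \cite[Theorem 5]{HCZ}. We reprove both theorems without using any lemma proved in \cite{HCZ}.

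Our first and principal concern is the largest eigenvalue. Let $Q$ be the projection onto the vectors that are constant on communities, and let $G=(zI-W)^{-1}$ for a real $z$ slightly above $2$. The effect of estimating the centering is controlled by the single number $\tr(QG)$. To bound it, we observe that the average of $G_{ii}+1/G_{ii}$ over $i$ has expectation close to $z$, and hence close to $2$. Since $2$ is the minimum of $x+1/x$ on $(0,\infty)$, the numbers $1/G_{ii}$ are close to $1$ in mean square. The Cauchy--Schwarz inequality then gives $\tr(QG)=O_p(K)$.

Our second concern is the cubic trace. Here we keep the plan of \cite{HCZ}, which is to expand the cube and bound the linear term by second moments. The simplification is to work on one block at a time, where orthogonality gives the required moments at once.

\textbf{Main contributions.} First, we pass from the oracle Tracy--Widom law to its plug-in version without delocalization, eigenvalue counts or local laws. The new step is the proof of Lemma \ref{lem:trace}. Second, the resulting theorem has one assumption fewer than that of \cite{HCZ} and a wider range of $K$. Third, we replace the three cross-term lemmas used there for the cubic trace by one estimate.

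Sections \ref{sec:simple} and \ref{sec:composite} describe the two perturbations. Section \ref{sec:framework} states the resolvent bounds, Section \ref{sec:app} states the limit theorems, and Section \ref{sec:disc} concludes. The Appendix contains the quoted results and all proofs.

\section{Simple Perturbation Matrix}\label{sec:simple}

Let $g_1,\dots,g_n\in\{1,\dots,K\}$ be community labels, and let $B$ be a symmetric $K\times K$ matrix. All of these may depend on $n$. The adjacency matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}=B_{g_ig_j}$. The oracle matrix, denoted by $A^*$ in \cite{HCZ}, is
\[
W_{ij}=\frac{A_{ij}-P_{ij}}{\sqrt{nP_{ij}(1-P_{ij})}}\quad(i\ne j),\qquad W_{ii}=0.
\]
Let $n_u$ be the size of community $u$. Let $\mathcal E_{uv}$ be the set of unordered pairs of distinct nodes with labels $u$ and $v$, and put $n_{uv}=|\mathcal E_{uv}|$. The estimator of $B$ and its error are
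\[
\hat B_{uv}=\frac1{n_{uv}}\sum_{\{i,j\}\in\mathcal E_{uv}}A_{ij},\qquad
\varepsilon_{uv}=\hat B_{uv}-B_{uv},
\]
and we write $\hat P_{ij}=\hat B_{g_ig_j}$.

In \cite{HCZ,Lei} these quantities are computed from estimated labels $\hat g$ with $\PP(\hat g=g)\to1$. The statistics computed from $\hat g$ and from $g$ then coincide with probability tending to one. We therefore work with $g$, and both of our theorems hold for $\hat g$ as well.

\begin{assumption}\label{as:1}
There is a constant $c_0>0$ such that $c_0\le B_{uv}\le1-c_0$ for all $u,v$.
\end{assumption}

\begin{assumption}\label{as:2}
There is a constant $c_1>0$ such that $n_u\ge c_1n/K$ for all $u$.
\end{assumption}

These are the first two assumptions of \cite{HCZ}, except that the rows of $B$ need not be distinct. Throughout, both are in force, $K=o(n^{1/2})$, and $n$ is large. The letter $C$ denotes constants depending only on $c_0$ and $c_1$. Thus, for $i\neq j$,
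\begin{equation}\label{eq:moments}
\E W_{ij}=0,\qquad \E W_{ij}^2=\frac1n,\qquad |W_{ij}|\le\frac C{\sqrt n},\qquad \E\varepsilon_{uv}^2\le\frac1{n_{uv}}.
\end{equation}
We write $\lambda_1$ for the largest eigenvalue, $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order.

\subsection{Definition}

Estimating the centering gives the matrix
\[
\bar A_{ij}=\frac{A_{ij}-\hat P_{ij}}{\sqrt{nP_{ij}(1-P_{ij})}}\quad(i\ne j),\qquad \bar A_{ii}=0.
\]
Away from the diagonal, the simple perturbation $\bar A-W$ is constant on blocks. We factor it as in \cite{HCZ,Lei}. Let $\Theta$ be the $n\times K$ matrix with entries $\Theta_{iu}=n_u^{-1/2}\mathbf 1\{g_i=u\}$. Its columns are orthonormal, so $Q=\Theta\Theta^\top$ is an orthogonal projection, with
\begin{equation}\label{eq:Q}
\tr Q=K,\qquad Q_{ii}=\frac1{n_{g_i}}\le\frac K{c_1n}.
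\end{equation}
Then
\begin{equation}\label{eq:simple}
\bar A=W+\Theta\Sigma\Theta^\top-\Upsilon,\qquad
\Sigma_{uv}=-\frac{\sqrt{n_un_v}\,\varepsilon_{uv}}{\sqrt{nB_{uv}(1-B_{uv})}},
\end{equation}
where $\Upsilon$ is the diagonal part of $\Theta\Sigma\Theta^\top$.

\subsection{Theoretical Properties}

Like $W$, the $K\times K$ matrix $\Sigma$ has independent centered entries of order $n^{-1/2}$, up to symmetry. One standard norm bound therefore covers both.

\begin{lemma}\label{lem:simple}
We have $\|W\|=O_p(1)$, $\|\Sigma\|=O_p((K/n)^{1/2})$ and $\|\Upsilon\|=O_p((K/n)^{3/2})$. In particular, $\|\bar A\|=O_p(1)$.
\end{lemma}

\section{Composite Perturbation Matrix}\label{sec:composite}

\subsection{Definition}

Estimating the scale as well gives the matrix used in practice,
\[
\hat A_{ij}=\frac{A_{ij}-\hat P_{ij}}{\sqrt{n\hat P_{ij}(1-\hat P_{ij})}}\quad(i\ne j),\qquad \hat A_{ii}=0.
\]
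As in \cite{HCZ}, we write
\begin{equation}\label{eq:composite}
\hat A_{ij}=(1+\alpha_{g_ig_j})\bar A_{ij},\qquad
\alpha_{uv}=\left(\frac{B_{uv}(1-B_{uv})}{\hat B_{uv}(1-\hat B_{uv})}\right)^{1/2}-1.
\end{equation}

\subsection{Theoretical Properties}

The difference $\hat A-\bar A$ may have full rank, but its norm is small.

\begin{lemma}\label{lem:composite}
With probability tending to one, $\hat A$ is well defined and $|\alpha_{uv}|\le C|\varepsilon_{uv}|$ for all $u,v$. Moreover,
\[
\|\hat A-\bar A\|=O_p(K^{3/2}/n).
\]
\end{lemma}

The proof is a block version of the classical bound for a Hadamard product in terms of the row lengths of one factor; see \cite[Chapter 5]{HJ}. It needs no upper bound on the community sizes.

\section{A Relative Perturbation Framework}\label{sec:framework}

For the largest eigenvalue, only the term $\Theta\Sigma\Theta^\top$ is too large for Weyl's inequality. We compare it with $zI-W$ instead of with the identity matrix.

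\subsection{Reduction to a Resolvent Trace}

The next lemma is deterministic. It is an instance of the standard idea of a relatively bounded perturbation of a quadratic form \cite{Kato}.

\begin{lemma}\label{lem:relative}
Let $z>\lambda_1(W)$, $G=(zI-W)^{-1}$ and $\rho=\|\Sigma\|\tr(QG)$. If $\rho\le1$, then
\[
\big|\lambda_1(W+\Theta\Sigma\Theta^\top)-\lambda_1(W)\big|\le\rho\,\big(z-\lambda_1(W)\big).
\]
\end{lemma}

Only the norm of $\Sigma$ appears, so the dependence between $\Sigma$ and $W$ plays no role.

\subsection{Analysis of the Resolvent Trace}

From now on, set
\[
\delta=\frac{\log n}{\sqrt n},\qquad z=2+2\delta,\qquad \Omega=\{|\lambda_1(W)-2|\le\delta\}.
\]
On $\Omega$, the resolvent $G=(zI-W)^{-1}$ is positive definite and $\|G\|\le1/\delta$. We write $\E_\Omega X=\E[X\mathbf 1_\Omega]$.

\begin{lemma}\label{lem:trace}
We have $\PP(\Omega^c)\le n^{-2}$ and $\E_\Omega\tr(QG)\le CK$.
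\end{lemma}

Isotropic local laws \cite{BEKYY} give far more precise estimates of such quantities, with much longer proofs. Our proof borrows their starting point, the Schur complement formula and the comparison of $G$ with the resolvent of a minor; see \cite{BGK}. It needs no large deviation bound for quadratic forms and no bootstrap in the spectral parameter.

\section{Applications}\label{sec:app}

\subsection{Largest Eigenvalue Statistic}

Let $TW_1$ denote the Tracy--Widom law of index one.

\begin{theorem}\label{thm:TW}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and let $M$ be either $\bar A$ or $\hat A$. If $K=o(n^{1/3})$, then
\begin{equation}\label{eq:main}
\lambda_1(M)-\lambda_1(W)=O_p\Big(\frac{K^{3/2}\log n}{n}\Big).
\end{equation}
If $K=o(n^{2/9}\log^{-2/3}n)$, and in particular if $K=o(n^{1/6})$, then
\[
n^{2/3}\big(\lambda_1(M)-2\big)\dto TW_1.
\]
\end{theorem}

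This contains Corollary 4 and Theorem 4 of \cite{HCZ}, and shows that their Assumption 3, $\max_un_u=O(n/\log K)$, can be dropped. Passing to the complement graph changes the signs of $W$, $\bar A$ and $\hat A$. The theorem therefore also covers the smallest eigenvalue, which enters the test of \cite{Lei}.

\subsection{Linear Spectral Statistic}

\begin{theorem}\label{thm:LSS}
Suppose that Assumptions \ref{as:1} and \ref{as:2} hold, and let $M$ be either $\bar A$ or $\hat A$. If $K=o(n^{1/2})$, then
\[
\tr(M^3)-\tr(W^3)=O_p\Big(\frac{K^2}n\Big)
\qquad\text{and}\qquad
\frac1{\sqrt6}\tr(M^3)\dto N(0,1).
\]
\end{theorem}

This recovers Corollary 5 and Theorem 5 of \cite{HCZ}. The proof does not use Section \ref{sec:framework}, and the single estimate \eqref{eq:linear} below takes the place of their Lemmas 8--10.

\section{Discussion}\label{sec:disc}

The oracle Tracy--Widom law is a deep theorem, and we quote it as \cite{HCZ} does. The comparison \eqref{eq:main} uses very little of it: only that a median of $\lambda_1(W)$ lies within $\delta/2$ of $2$. Likewise, Lemma \ref{lem:trace} uses nothing about the deterministic projection $Q$ beyond its rank and the bound on its diagonal in \eqref{eq:Q}. It may therefore be useful for other fitted means of low rank.

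We do not claim that the exponent $2/9$ is sharp. The proof of Lemma \ref{lem:relative} bounds a spectral norm by a trace, and the effect of rescaling is bounded by its norm alone. Finding the largest admissible order of $K$ would require a finer treatment of both steps.

\appendix

\section{Auxiliary Lemmas}

The first lemma is display (5) and Lemma A.1 of \cite{Lei}, where it is deduced from \cite{EYY,LY}. The normalization there uses $n-1$ in place of $n$, which changes $\lambda_1(W)$ by $O_p(1/n)$.

\begin{lemma}[Lei \cite{Lei}]\label{aux:TW}
We have $n^{2/3}(\lambda_1(W)-2)\dto TW_1$.
\end{lemma}

\begin{lemma}[Alon, Krivelevich and Vu \cite{AKV}]\label{aux:conc}
Let $X$ be a real symmetric random matrix whose entries on and above the diagonal are independent and bounded by $1$ in absolute value. If $m$ is a median of $\lambda_1(X)$, then $\PP(|\lambda_1(X)-m|>t)\le4e^{-t^2/32}$ for all $t>0$.
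\end{lemma}

\begin{lemma}[{Vershynin \cite[Corollary 4.4.8]{V}}]\label{aux:norm}
Let $X$ be a symmetric $p\times p$ random matrix whose entries on and above the diagonal are independent and centered, with sub-Gaussian norms at most $\sigma$. For all $t>0$, with probability at least $1-4e^{-t^2}$, we have $\|X\|\le C\sigma(\sqrt p+t)$.
\end{lemma}

The last lemma is needed only for Theorem \ref{thm:LSS}. It is known, and we include the standard martingale argument to show that it places no condition on $K$.

\begin{lemma}[Wu and Hu \cite{WH}]\label{aux:CLT}
We have $\tr(W^3)/\sqrt6\dto N(0,1)$.
\end{lemma}

\begin{proof}
Write $\tr(W^3)=\sum_kZ_k$, where $Z_k=6\sum_{i<j<k}W_{ij}W_{ik}W_{jk}$. When the nodes are revealed in order, the $Z_k$ are martingale differences. Their conditional variances add up to $36n^{-2}\sum_{i<j}(n-j)W_{ij}^2$, which has mean $36\binom n3n^{-3}\to6$ and variance $O(n^{-2})$. Given column $k$ of $W$, the variable $Z_k$ is a sum of at most $n^2$ independent centered terms bounded by $Cn^{-3/2}$. Hence $\sum_k\E Z_k^4=O(1/n)$, and the martingale central limit theorem \cite[Corollary 3.1]{HH} applies.
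\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:simple}}

The errors $\varepsilon_{uv}$, $u\le v$, are independent and centered. By Hoeffding's inequality, $\varepsilon_{uv}$ has sub-Gaussian norm at most $Cn_{uv}^{-1/2}$. Since $n_un_v\le4n_{uv}$, the entries of $\Sigma$ have sub-Gaussian norms at most $Cn^{-1/2}$, as do those of $W$. Lemma \ref{aux:norm} gives the first two bounds. The third follows from $\|\Upsilon\|=\max_u|\Sigma_{uu}|/n_u\le K\|\Sigma\|/(c_1n)$. \eop

\subsection{Proof of Lemma \ref{lem:composite}}

By \eqref{eq:simple} and Assumption \ref{as:2}, $|\varepsilon_{uv}|\le CKn^{-1/2}|\Sigma_{uv}|$. Every row of $\Sigma$ has length at most $\|\Sigma\|$, so
\[
r:=\max_u\Big(\sum_v\varepsilon_{uv}^2\Big)^{1/2}\le\frac{CK}{\sqrt n}\|\Sigma\|=O_p\Big(\frac{K^{3/2}}n\Big).
\]
Thus $r\le c_0/2$ with probability tending to one. On this event every $\hat B_{uv}$ lies in $[c_0/2,1-c_0/2]$, and the mean value theorem gives $|\alpha_{uv}|\le C|\varepsilon_{uv}|$.

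Split $\bar A$ into blocks $\bar A^{uv}$ and $x\in\mathbb R^n$ into pieces $x^v$ according to the communities. On the same event, the Cauchy--Schwarz inequality gives
\[
\|(\hat A-\bar A)x\|^2=\sum_u\Big\|\sum_v\alpha_{uv}\bar A^{uv}x^v\Big\|^2
\le Cr^2\sum_v\sum_u\|\bar A^{uv}x^v\|^2
\le Cr^2\|\bar A\|^2\sum_v\|x^v\|^2.
\]
Hence $\|\hat A-\bar A\|\le Cr\|\bar A\|=O_p(K^{3/2}/n)$. \eop

\subsection{Proof of Lemma \ref{lem:relative}}

The matrix $G^{1/2}QG^{1/2}$ is positive semidefinite, so its norm is at most its trace $\tr(QG)$. Therefore $Q\preceq\tr(QG)(zI-W)$, and
\[
\pm\Theta\Sigma\Theta^\top\preceq\|\Sigma\|Q\preceq\rho(zI-W).
\]
It follows that
\[
(1+\rho)W-\rho zI\ \preceq\ W+\Theta\Sigma\Theta^\top\ \preceq\ (1-\rho)W+\rho zI.
\]
Since $0\le\rho\le1$, the outer matrices have largest eigenvalues $\lambda_1(W)\mp\rho(z-\lambda_1(W))$. \eop

\subsection{Proof of Lemma \ref{lem:trace}}

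By Lemma \ref{aux:TW}, any median of $\lambda_1(W)$ is $2+O(n^{-2/3})$, so it lies within $\delta/2$ of $2$. Lemma \ref{aux:conc}, applied to $\sqrt nW/C$, gives $\PP(\Omega^c)\le4\exp(-(\log n)^2/C)\le n^{-2}$.

\emph{Step 1: removing one node.}
Let $e_i$ be the $i$th coordinate vector, let $w_i=We_i$, and let $W^{(i)}$ be $W$ with row and column $i$ deleted. If $\lambda_1(W^{(i)})\le2+\delta$, let $H_i$ be $(zI-W^{(i)})^{-1}$ with a zero row and column inserted at position $i$. Otherwise let $H_i=0$. Then $H_i$ is independent of $w_i$, and $0\preceq H_i\preceq\delta^{-1}I$. By \eqref{eq:moments}, the variables
\[
\xi_i=w_i^\top H_iw_i-\frac1n\tr H_i,\qquad \eta_i=e_i^\top QH_iw_i
\]
have mean zero and are bounded by $C/\delta$. Hence
\begin{equation}\label{eq:centered}
|\E_\Omega\xi_i|+|\E_\Omega\eta_i|\le\frac C\delta\,\PP(\Omega^c)\le\frac1n.
\end{equation}
On $\Omega$ we have $\lambda_1(W^{(i)})\le\lambda_1(W)\le2+\delta$, and the block inversion formula reads
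\begin{equation}\label{eq:schur}
G=H_i+\frac1{d_i}(e_i+H_iw_i)(e_i+H_iw_i)^\top,\qquad
d_i=\frac1{G_{ii}}=z-w_i^\top H_iw_i.
\end{equation}
Here $0<d_i\le z\le3$. Moreover, $G-H_i$ has rank one and $0\preceq G-H_i\preceq G$, so $\tr(G-H_i)\le\|G\|\le1/\delta$.

\emph{Step 2: the $d_i$ are close to one.}
On $\Omega$ we have $\sum_i1/d_i=\tr G$ and $d_i=z-n^{-1}\tr H_i-\xi_i$. Thus
\[
\sum_i\frac{(1-d_i)^2}{d_i}=\sum_i\Big(d_i+\frac1{d_i}-2\Big)
=n(z-2)+\frac1n\sum_i\tr(G-H_i)-\sum_i\xi_i.
\]
By Step 1 and the inequalities $1\le1/\delta\le n\delta$, this gives
\begin{equation}\label{eq:d}
\E_\Omega\sum_i(1-d_i)^2\le3\Big(2n\delta+\frac1\delta+1\Big)\le12n\delta.
\end{equation}

\emph{Step 3: the trace bounds itself.}
On $\Omega$, put $y_i=(QG)_{ii}$. By \eqref{eq:schur}, $d_iGe_i=e_i+H_iw_i$, so $d_iy_i=Q_{ii}+\eta_i$. Summing over $i$, we obtain
\begin{equation}\label{eq:identity}
\tr(QG)=K+\sum_i\eta_i+\sum_i(1-d_i)y_i.
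\end{equation}
Since $y_i=(Qe_i)^\top(QGe_i)$, we have $y_i^2\le Q_{ii}\|QGe_i\|^2$. Using \eqref{eq:Q} and $G^2\preceq G/\delta$, we get
\begin{equation}\label{eq:y}
\sum_iy_i^2\le\frac K{c_1n}\tr(QG^2)\le\frac K{c_1n\delta}\tr(QG).
\end{equation}
Let $T=\E_\Omega\tr(QG)$, so that $0\le T\le K/\delta$. Apply $\E_\Omega$ to \eqref{eq:identity}. By \eqref{eq:centered}, \eqref{eq:d}, \eqref{eq:y} and the Cauchy--Schwarz inequality,
\[
T\le K+1+\sqrt{12n\delta}\,\sqrt{\frac{KT}{c_1n\delta}}\le2K+\frac T2+\frac{6K}{c_1}.
\]
Hence $T\le(4+12/c_1)K$. \eop

\subsection{Proof of Theorem \ref{thm:TW}}

By Lemma \ref{lem:trace} and Markov's inequality, $\PP(\Omega)\to1$ and $\tr(QG)=O_p(K)$ on $\Omega$. Together with Lemma \ref{lem:simple}, this gives
\[
\rho=\|\Sigma\|\tr(QG)=O_p(K^{3/2}n^{-1/2}),
\]
which is $o_p(1)$ when $K=o(n^{1/3})$. On $\Omega$ we also have $z-\lambda_1(W)\le3\delta$. By \eqref{eq:simple}, Lemma \ref{lem:relative} and Weyl's inequality, with probability tending to one,
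\[
|\lambda_1(M)-\lambda_1(W)|\le3\rho\delta+\|\Upsilon\|+\|\hat A-\bar A\|.
\]
Lemmas \ref{lem:simple} and \ref{lem:composite} now give \eqref{eq:main}. When $K=o(n^{2/9}\log^{-2/3}n)$, the error is $o_p(n^{-2/3})$, and the limit follows from Lemma \ref{aux:TW}. \eop

\subsection{Proof of Theorem \ref{thm:LSS}}

Let $D=M-W$, which has zero diagonal. By \eqref{eq:simple}, \eqref{eq:composite} and Lemma \ref{lem:composite}, on an event of probability tending to one we can write
\[
D_{ij}=a_{uv}+b_{uv}W_{ij}\quad\text{for }\{i,j\}\in\mathcal E_{uv},
\qquad \sqrt n\,|a_{uv}|+|b_{uv}|\le C|\varepsilon_{uv}|.
\]
Here $b_{uv}=0$ if $M=\bar A$, and $b_{uv}=\alpha_{uv}$ if $M=\hat A$. The bounds on $D$ below hold on this event, while all expectations are unconditional. By \eqref{eq:moments} and Markov's inequality,
\[
\|D\|_F^2\le\frac Cn\sum_{u\le v}n_{uv}\varepsilon_{uv}^2=O_p(K^2/n).
\]
Expanding the cube, we obtain
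\begin{equation}\label{eq:cube}
\big|\tr(M^3)-\tr(W^3)-3\tr(W^2D)\big|\le\big(3\|W\|+\|D\|_F\big)\|D\|_F^2=O_p(K^2/n).
\end{equation}

The linear term is $\tr(W^2D)=2\sum_{u\le v}(a_{uv}X_{uv}+b_{uv}Y_{uv})$, where
\[
X_{uv}=\sum_{\{i,j\}\in\mathcal E_{uv}}\sum_{k\ne i,j}W_{ik}W_{kj},\qquad
Y_{uv}=\sum_{\{i,j\}\in\mathcal E_{uv}}\sum_{k\ne i,j}W_{ij}W_{ik}W_{kj}.
\]
Products of entries of $W$ over different edge sets are orthogonal in $L^2$. Each sum has at most $n\,n_{uv}$ terms. A two-edge path occurs at most once in $X_{uv}$, and a triangle occurs at most three times in $Y_{uv}$. Hence $\E X_{uv}^2\le n_{uv}/n$ and $\E Y_{uv}^2\le3n_{uv}/n^2$. It follows that
\begin{equation}\label{eq:linear}
|\tr(W^2D)|\le C\sum_{u\le v}|\varepsilon_{uv}|\Big(\frac{|X_{uv}|}{\sqrt n}+|Y_{uv}|\Big)=O_p(K^2/n),
\end{equation}
because each summand has expectation at most $(1+\sqrt3)/n$, by \eqref{eq:moments} and the Cauchy--Schwarz inequality. The theorem follows from \eqref{eq:cube}, \eqref{eq:linear} and Lemma \ref{aux:CLT}. \eop

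\end{document}
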